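# Feedback Loops Make Edge Detection Amid Measurement Noise Exponentially Hard in the Worst Case

Claude

*Autonomous unpublished manuscript*

## Abstract

Biological systems often contain feedback and are observed through noisy instruments. RECLAIM (Sethuraman and Fekri, 2026) handles both features and has a population-level consistency guarantee. We determine what their combination costs in samples. Consider contractive Gaussian causal models on $d\ge 2k+4$ nodes whose cycles can be broken by deleting $k$ nodes, observed with Gaussian noise of standard deviation $\tau\le1$. Any set of nodes may be intervened on, adaptively, with unrecorded standard Gaussian values. The task is to decide whether a given edge is absent or has strength at least a small value $\beta$. When the receiving node's mechanism is a sum of bivariate functions, the minimax sample size is $\exp\big(\Theta(\tau^2(k+1)/\beta^2)\big)$, up to factors polynomial in $d/\beta$. At fixed $\beta$, cycles alone or noise alone therefore cost polynomially many samples, while together they can cost $\exp(\Theta(d))$. A stretched-exponential lower bound survives any fixed order of smoothness and recorded intervention values, provided each experiment targets at most $k/2$ nodes.

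## 1 Introduction

A causal graph is usually estimated in order to find its strong direct effects. Weak edges may be out of reach at any realistic sample size, but one hopes that they do not obscure the strong ones.

Two features of experimental data complicate this task: (i) *feedback loops* and (ii) *measurement noise*. Sethuraman and Fekri (2026) treat them jointly. Their method, RECLAIM, fits a contractive nonlinear model to noisy interventional measurements. Under faithfulness and regularity assumptions, and with every node targeted by some experiment, its suitably penalized population likelihood recovers the interventional Markov equivalence class.

That guarantee does not say how many samples are needed. Gaussian deconvolution is known to be exponentially expensive in the desired accuracy. One might still expect an edge of *constant* strength to be detectable with a sample size polynomial in the number of nodes, particularly since contractivity prevents loops from amplifying signals by more than a constant.

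We show that this is false. A node can imprint its value on the fine structure of $k$ feedback loops, and a second node can read it back. Measurement noise erases the fine structure, and what remains looks like a strong direct edge between the two nodes. When the receiving mechanism has only pairwise interactions, we also give a test that attains the resulting exponent up to a constant factor.

### 1.1 Related Works

**Cyclic causal discovery.** Hyttinen et al. (2012) and Mokhtarian et al. (2023) study which experiments identify a cyclic graph. The contractive nonlinear model is that of Sethuraman et al. (2023). The closest finite-sample result is due to Hütter and Rigollet (2020), who obtain near-minimax polynomial rates for contractive *linear* models under the interventions used here. For linear non-Gaussian models, Madaleno et al. (2026) and Oh et al. (2026) study the samples needed to recover the graph of strongly connected components. All of these works observe the variables directly.

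**Causal discovery from noisy measurements.** Zhang et al. (2017), Saeed et al. (2020) and Dai et al. (2022) give identifiability or consistency results for acyclic models. We know of no earlier minimax bound for models with both feedback and measurement noise.

**Errors-in-variables regression.** Fan and Truong (1993) established the logarithmic rates of nonparametric regression under Gaussian measurement error, and Han and Park (2018) study additive errors-in-variables models. The exponent $\tau^2/\beta^2$ at $k=0$ reflects this classical phenomenon, and oscillating alternatives and band-limited kernels are standard tools in that literature. The factor $k+1$, in both bounds, is what is new here. Hiding a phase by Gaussian smoothing is an idea from lattice cryptography (Micciancio and Regev, 2007; Bruna et al., 2021).

### 1.2 Contributions

For contractive models with Gaussian exogenous and measurement noise, we prove the following.

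- Every test that uses unrecorded standard Gaussian interventions needs at least $\exp(c\tau^2(k+1)/\beta^2)/(24(k+1))$ samples, for small $\beta$ and $d\ge2k+4$ (Theorem 1).
- If the receiving mechanism has only pairwise interactions, two large experiments and $(d/\beta)^C\exp(C\tau^2(k+1)/\beta^2)$ samples suffice, even with unknown noise variances (Theorem 3).
- In this setting, the best system of $p\ge d$ normalized linear measurements has exponent of order $d(k+1)/(p\beta^2)$ (Corollary 5).
- For experiments on at most $k/2$ nodes, a stretched-exponential lower bound holds with recorded intervention values, any fixed order of smoothness, and an additive $\tanh$ edge (Theorem 6).

**Organization.** Section 2 describes the model. Section 3 states the results, and Section 4 discusses their limits. Complete proofs are in the appendices.

## 2 Problem Setup

Fix $L\in(0,1)$. The positive constants $c,C$ depend only on $L$ and may change between lines. We write $\varphi$ for the standard normal density.

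### 2.1 Structural Causal Model

The latent vector $X\in\mathbb R^d$ solves $X=f(X)+Z$. Its graph contains the edge $i\to j$ when $f_j$ depends on $x_i$. Let $\mathcal M(d,k)$ be the class of models such that:

1. $f$ is continuously differentiable and $L$-Lipschitz in the Euclidean norm, and $f_j$ does not depend on $x_j$.
2. Deleting some set of at most $k$ nodes, a *feedback vertex set*, leaves an acyclic graph.
3. The $Z_j\sim\mathcal N(0,\rho_j^2)$ are independent, with $\rho_j\in[1/2,2]$, and $|\mathbb EX_j|\le1$.

A mechanism is *pairwise* if it is a sum of functions of at most two variables each. For distinct nodes $s,t$, put
$$\Delta(x)=f_t(x+e_s)-f_t(x).$$
The *strength* of $s\to t$ is $(\mathbb E\,\Delta(X)^2)^{1/2}$ under the observational law. It is the root-mean-square direct effect of a unit change in $X_s$. In a linear model it equals the absolute edge weight.

**Interventions.** An experiment $I\subseteq[d]$ replaces the equations of the nodes in $I$ by independent $\mathcal N(0,1)$ variables. As in RECLAIM, their realized values are latent. The resulting law $P_I$ has density
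$$p_I(x)=\prod_{j\in I}\varphi(x_j)\prod_{j\notin I}\frac1{\rho_j}\varphi\Big(\frac{x_j-f_j(x)}{\rho_j}\Big)\;\det\big[(\mathrm{Id}-J_f(x))_{I^c,I^c}\big],\tag{1}$$
where $J_f$ is the Jacobian of $f$.

### 2.2 Measurement System

We observe $Y=AX+\varepsilon$. Here $A\in\mathbb R^{p\times d}$ is known and has full column rank, and $\varepsilon\sim\mathcal N(0,D)$ is independent of $X$, with $D$ diagonal. The *additive channel of level $\tau$* has $A=\mathrm{Id}$ and $D=\tau^2\mathrm{Id}$.

**Goal.** We wish to test
$$H_0:\ s\to t\text{ is absent}\qquad\text{against}\qquad H_1:\ s\to t\text{ has strength at least }\beta.$$
A test may be randomized and may choose a new experiment before each sample. Let $n^*$ be the least number of samples with which some test errs with probability at most $1/3$, on every model in $\mathcal M(d,k)$ that has pairwise $f_t$ and satisfies $H_0$ or $H_1$. A lower bound on $n^*$ also applies without the pairwise restriction.

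## 3 Sample Complexity of Edge Detection

We begin with the lower bound and its consequence for the RECLAIM score. We then give the matching test, quantify the value of extra measurements, and treat smooth mechanisms.

### 3.1 Hiding a Pathway in Feedback Loops

**Theorem 1.** *There are $\beta_0,c>0$ with the following property. Let $k\ge0$, $d\ge2k+4$, $0<\beta\le\beta_0$ and $0<\tau\le1$. If $D\succ0$ and $\operatorname{tr}(A^\top D^{-1}A)\le d/\tau^2$, then, even when $D$ is known,*
$$n^*\ \ge\ \frac1{24(k+1)}\exp\Big(\frac{c\,\tau^2(k+1)}{\beta^2}\Big).$$

The proof is in Appendix A. The idea is that, inside a two-node loop, an oscillation of frequency $\omega$ and amplitude of order $1/\omega$ changes the determinant in (1) by a constant. It therefore leaves a ripple of constant relative size on the density.

Node $s$ can shift the phases of $k$ such ripples at Lipschitz cost $O(\sqrt k/\omega)$. Node $t$ can convert their common phase into an effect of size $\beta$ at Lipschitz cost $O(\beta\omega/\sqrt k)$. Contractivity thus permits $\omega\asymp\sqrt k/\beta$, and measurement noise damps the ripples by $\exp(-c\tau^2\omega^2)$.

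The same construction limits the penalty in the RECLAIM score. For a family $\mathcal I$ of experiments, that score is
$$\mathcal S(\mathcal G)=\sup\sum_{I\in\mathcal I}\mathbb E\log p_I^Y(Y)-\lambda|\mathcal G|.$$
Here $p_I^Y$ is the fitted density of the measurements, the supremum is over channels and models on $\mathcal G$, and $|\mathcal G|$ counts edges.

**Corollary 2.** *In the setting of Theorem 1, let $k\ge2$ and $\delta=\exp(-c\tau^2(k+1)/\beta^2)\le1/8$. There is a true model without the edge $s\to t$, and a rival model in which this edge has strength at least $\beta$, with the following property. If the fitted class contains the rival and the true channel, then for every $\mathcal I$ the rival's graph outscores the true graph whenever $\lambda>24|\mathcal I|\delta$.*

### 3.2 A Test with a Matching Exponent

Write $A^+=(A^\top A)^{-1}A^\top$.

**Theorem 3.** *Let $d\ge4$, $0\le k\le d$, $0<\beta\le1$ and $0\le\tau\le1$. If $A^+D(A^+)^\top\preceq\tau^2\mathrm{Id}$, then*
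$$n^*\ \le\ (d/\beta)^C\exp\Big(\frac{C\,\tau^2(k+1)}{\beta^2}\Big).$$
*The test uses only the experiments $[d]$ and $[d]\setminus\{t\}$. It needs the bounds $L,k,\tau$, but neither $D$ nor a feedback vertex set.*

The proof is in Appendix B. Its main step shows that blurring every coordinate at scale $\eta$ changes $\Delta$ by only $O(\eta\sqrt{k+1})$ in $L^2(P_\emptyset)$. Lipschitz continuity alone would give $\eta\sqrt d$. A strong edge must therefore show up at frequencies of order $\sqrt{k+1}/\beta$, up to an additive logarithmic term.

For the additive channel both theorems apply with the same $\tau$.

**Corollary 4.** *Let $d\ge2k+4$ and $\beta\le\beta_0$. For the additive channel of level $\tau\in(0,1]$,*
$$\frac{c\tau^2(k+1)}{\beta^2}-\log(24(k+1))\ \le\ \log n^*\ \le\ \frac{C\tau^2(k+1)}{\beta^2}+C\log\frac d\beta.$$

At fixed $\beta\le\beta_0$ and $\tau>0$, the sample size is thus polynomial in $d$ exactly when $k=O(\log d)$. The extreme cases are:

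| $n^*$ at fixed $\beta\le\beta_0$ | $\tau=0$ | fixed $\tau\in(0,1]$ |
|---|---|---|
| acyclic, $k=0$ | at most $d^{O(1)}$ | at most $d^{O(1)}$ |
| cyclic, $k\asymp d$ | at most $d^{O(1)}$ | $\exp(\Theta(d))$ |

### 3.3 Impact of the Number of Measurements

Sethuraman and Fekri observe empirically that extra measurements improve recovery. Our bounds give the worst-case trade-off.

**Corollary 5.** *Let $p\ge d\ge2k+4$, $\beta\le\beta_0$ and $D=\mathrm{Id}$, and put $E=d(k+1)/(p\beta^2)$. Every measurement matrix with rows of norm at most one has $n^*\ge e^{cE}/(24(k+1))$. Some such matrix has $n^*\le(d/\beta)^Ce^{CE}$.*

*Proof.* Since $\operatorname{tr}(A^\top A)\le p$, Theorem 1 applies with $\tau^2=d/p$. If each node is measured directly at least $\lfloor p/d\rfloor$ times, Theorem 3 applies with $\tau^2=1/\lfloor p/d\rfloor\le2d/p$. ∎

Hence, for $p\ge d$, a sample size polynomial in $d/\beta$ is achievable exactly when $p/d\gtrsim(k+1)/(\beta^2\log(d/\beta))$.

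### 3.4 Smooth Mechanisms and Recorded Interventions

Theorem 1 uses large second derivatives, unrecorded intervention values, and an edge that acts through interactions. None of these is needed for a superpolynomial bound when the experiments have moderate size.

**Theorem 6.** *There are $\beta_1,c>0$ with the following property. Let $k\ge2$ and $q\ge1$ be integers, let $d=102k+2$, and consider the additive channel of level $\tau\in(0,1]$. There are two models in $\mathcal M(d,k)$ with*
$$f_t=h\qquad\text{and}\qquad f_t=\beta_1\tanh x_s+h,$$
*respectively, where $h$ does not depend on $x_s$ and need not be pairwise. In both, all partial derivatives of $f$ of orders $1,\dots,q$ are bounded by a constant depending only on $L$ and $q$.*

*Suppose that before each sample a test may set any set of at most $k/2$ nodes to values of its choice. To distinguish the two models with error at most $1/3$, it needs at least $\exp(c\tau^2k^{1/q})/(36k)$ samples.*

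The proof is in Appendix C. The theorem covers all single-node designs, including the one in the RECLAIM simulations.

## 4 Discussion and Conclusion

Population consistency for contractive cyclic models under measurement noise cannot be strengthened to a uniform polynomial-sample guarantee, by any method, even for one edge of constant strength. For pairwise mechanisms and unrestricted Gaussian experiments, the size of a feedback vertex set determines the exponent up to constants.

These are worst-case statements. The hard models have many weak oscillatory edges and a node of in-degree at least $k$. They do not belong to the parametric family $\tanh(W^\top x)$ used in the RECLAIM simulations. The matching test needs a pairwise $f_t$ and large experiments. We do not know whether single-node experiments attain the same exponent, or whether the exponent in Theorem 6 is sharp.

## Appendix A: Proofs of Theorem 1 and Corollary 2

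We use two standard facts.

**Two-point bound.** Suppose the laws of $Y$ in two models are within total variation $\delta$ for every permitted experiment. Coupling the samples one at a time shows that the transcripts of an adaptive test are within $n\delta$. Error at most $1/3$ under both models therefore requires $n\ge1/(3\delta)$.

**Gaussian sums.** Let $\Gamma$ be a positive multiple of a Gaussian density on $\mathbb R$ with variance at least $v$. Poisson summation gives, for all $x_0\in\mathbb R$ and $\omega>0$,
$$\Big|\frac{2\pi}\omega\sum_{j\in\mathbb Z}\Gamma\Big(x_0+\frac{2\pi j}\omega\Big)-\int\Gamma\Big|\le\operatorname{err}(v\omega^2)\int\Gamma,\qquad\operatorname{err}(z)=2\sum_{j\ge1}e^{-j^2z/2}.\tag{2}$$
For $z\ge2$ we have $\operatorname{err}(z)\le4e^{-z/2}$.

### A.1 The two models

Let $M=\max(k,1)$ and $Q=A^\top D^{-1}A$. Among the nodes other than $s,t$, let $v_1,\dots,v_M$ have the smallest diagonal entries of $Q$. Since $d\ge2M+2$,
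$$Q_{v_mv_m}\le\frac{\operatorname{tr}Q}{d-1-M}\le\frac2{\tau^2}.\tag{3}$$
Choose $M$ further nodes $u_1,\dots,u_M$. All remaining nodes are isolated, $f_s=0$, and every $\rho_j$ equals $1$. Set
$$g_0=\frac{L^2}{32},\qquad\alpha=\frac{4\beta}{g_0},\qquad\omega=\frac{L\sqrt M}{8\alpha},\qquad b=\frac L4.$$
Let $a=L/(8\omega)$ if $k\ge1$, and $a=0$ if $k=0$. The loop gain $g=ab\omega$ is then $g_0$ or $0$, respectively. Take $\beta_0$ small enough that $\alpha\le L/(4\pi)$ and $\operatorname{err}(\omega^2)\le g_0/4$ for all $M\ge1$.

For $\theta\in\{0,1\}$, define the phases $\psi_m(x)=\omega x_{v_m}-(1-\theta)\pi x_s$. Model $\theta$ has
$$f_{v_m}=b\,x_{u_m},\qquad f_{u_m}=-a\sin\psi_m,\qquad f_t=\frac\alpha M\sum_{m=1}^M\cos(\psi_m+\pi x_s).\tag{4}$$
In model $0$, the variable $x_s$ cancels from $f_t$, so $H_0$ holds. In model $1$, the loops do not depend on $x_s$.

The three blocks of (4) have Lipschitz constants at most
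$$\frac L4,\qquad a\omega+\pi a\sqrt M\le\frac L8+\pi\alpha,\qquad\frac{\alpha\omega}{\sqrt M}+\pi\alpha=\frac L8+\pi\alpha.$$
These sum to at most $L$. If $k=0$ the graphs are acyclic, and otherwise $\{u_1,\dots,u_k\}$ is a feedback vertex set. The means are bounded by $1$ because $a\le\alpha\le1$. Both models are therefore pairwise members of $\mathcal M(d,k)$.

### A.2 The edge is strong in model 1

Under the observational law, $W=M^{-1}\sum_me^{i\omega X_{v_m}}$ is independent of $X_s\sim\mathcal N(0,1)$, and $\Delta(X)=-2\alpha\operatorname{Re}(e^{i\pi X_s}W)$. Hence
$$\mathbb E\Delta^2=2\alpha^2\big(\mathbb E|W|^2+e^{-2\pi^2}\operatorname{Re}\mathbb EW^2\big)\ge\alpha^2\,\mathbb E|W|^2.$$
If $k=0$, then $|W|=1$. If $k\ge1$, each loop has density
$$\varphi(u+a\sin\omega v)\,\varphi(v-bu)\,(1+g_0\cos\omega v).$$
Sum over $v$ with $\omega v\equiv\zeta\pmod{2\pi}$ using (2), and then integrate over $u$. The density of $\omega X_{v_m}$ modulo $2\pi$ is within a factor $1\pm\operatorname{err}(\omega^2)$ of $(1+g_0\cos\zeta)/(2\pi)$. Thus
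$$\operatorname{Re}\mathbb EW\ge g_0/2-\operatorname{err}(\omega^2)\ge g_0/4.$$
In both cases the strength is at least $\alpha g_0/4=\beta$.

### A.3 The measurements are almost identically distributed

Fix an experiment $I$. Let $V=\{v_1,\dots,v_M\}$ and $b_m=b\,\mathbf 1\{v_m\notin I\}$. The Jacobian is block triangular, and each loop disjoint from $I$ contributes $1+g\cos\psi_m$ to the determinant in (1). So the latent density is
$$w(x_{V^c},\psi(x))\prod_m\varphi(x_{v_m}-b_mx_{u_m}),$$
where $w(x_{V^c},\zeta)$ is the product of the following factors:

- $\varphi(x_{u_m}+a\sin\zeta_m)$ for each $u_m\notin I$;
- $1+g\cos\zeta_m$ for each $m$ with $u_m,v_m\notin I$;
- $\varphi\big(x_t-\frac\alpha M\sum_m\cos(\zeta_m+\pi x_s)\big)$ if $t\notin I$;
- $\varphi(x_j)$ for each remaining $j\notin V$.

The function $w$ is positive, is $2\pi$-periodic in each $\zeta_m$, and does not depend on $\theta$.

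Fix $y$ and $x_{V^c}$, and put
$$\Gamma(x_V)=\mathcal N(y;Ax,D)\prod_m\varphi(x_{v_m}-b_mx_{u_m}).$$
The measurement density $p^Y_{\theta,I}(y)$ is the integral over $x_{V^c}$ of
$$\frac1{(2\pi)^M}\int_{[0,2\pi)^M}w(x_{V^c},\zeta)\Big[\Big(\frac{2\pi}\omega\Big)^M\sum_{x_V:\ \psi(x)\equiv\zeta}\Gamma(x_V)\Big]d\zeta.$$
The sum runs over a product of arithmetic progressions with step $2\pi/\omega$. Only their offsets depend on $\theta$.

With the other coordinates fixed, $\Gamma$ is Gaussian in $x_{v_m}$ with variance $(1+Q_{v_mv_m})^{-1}$, which is at least $\tau^2/3$ by (3). Put $\delta_0=e^{-\tau^2\omega^2/6}$, and suppose first that $\delta_0\le1/8$. By (2), we can replace the $M$ sums by integrals one at a time, each time with relative error at most $4\delta_0$. All terms are positive, so sums and integrals may be interchanged. We obtain
$$(1-4\delta_0)^M\,\bar p_I(y)\le p^Y_{\theta,I}(y)\le(1+4\delta_0)^M\,\bar p_I(y)\tag{5}$$
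for a function $\bar p_I$ that does not depend on $\theta$.

It follows that $p^Y_{0,I}\ge(1-8M\delta_0)p^Y_{1,I}$, so the total variation is at most $8M\delta_0$. This bound is trivial when $\delta_0>1/8$. Finally, $\omega^2$ is a constant multiple of $M/\beta^2$, and $(k+1)/2\le M\le k+1$. The two-point bound proves Theorem 1, with $c$ chosen so that $\delta_0\le\exp(-c\tau^2(k+1)/\beta^2)$. ∎

**Proof of Corollary 2.** Take model $0$ as the truth and model $1$ as the rival. Their graphs $\mathcal G_0,\mathcal G_1$ have $4k$ and $3k+1$ edges. By (5), $|\log(p^Y_{0,I}/p^Y_{1,I})|\le12k\delta$. No density has a larger expected log-likelihood than the true one, so
$$\mathcal S(\mathcal G_1)-\mathcal S(\mathcal G_0)\ge(k-1)\lambda-12k|\mathcal I|\delta>0.\qquad∎$$

## Appendix B: Proof of Theorem 3

The map $Z\mapsto X$ is $(1-L)^{-1}$-Lipschitz. Gaussian concentration gives, under $P_\emptyset$,
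$$\mathbb P(|X_j|>1+r)\le2e^{-(1-L)^2r^2/8},\qquad\mathbb EX_j^2\le C.\tag{6}$$
The function $\Delta$ is $2$-Lipschitz and satisfies $|\Delta|\le1$. The terms of $f_t$ that do not involve $x_s$ cancel in $\Delta$. For fixed $x_s$, it is therefore additive in the coordinates $x_m$, $m\notin\{s,t\}$.

### B.1 The cost of blurring

**Lemma B.1.** *For every $F\subseteq[d]$, $\mathrm{KL}(P_\emptyset\,\|\,P_F)\le C|F|$.*

*Proof.* Let $N=\mathrm{Id}-J_f(x)$. For any $z$, with $y=N^{-1}z$,
$$\langle z,N^{-1}z\rangle=\langle Ny,y\rangle\ge(1-L)|y|^2\ge\tfrac{1-L}4|z|^2.$$
So every singular value of $(N^{-1})_{F,F}$ is at least $(1-L)/4$. Jacobi's identity gives $\det N_{F^c,F^c}/\det N=\det(N^{-1})_{F,F}$. By (1),
$$\log\frac{p_\emptyset(x)}{p_F(x)}\le\sum_{j\in F}\Big(\frac{x_j^2}2+\log\frac8{1-L}\Big).$$
Take expectations and use (6). ∎

**Lemma B.2.** *Let $\kappa$ be an even probability density with $\int|u|\kappa(u)\,du\le\eta$, and let $\Delta^\kappa=\Delta*\kappa^{\otimes d}$. Then*
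$$\|\Delta-\Delta^\kappa\|_{L^2(P_\emptyset)}\le C\eta\sqrt{k+1}.$$

*Proof.* Let $\Delta'$ be $\Delta$ convolved with $\kappa$ in $x_s$ alone. Then $|\Delta-\Delta'|\le2\eta$. The function $\Delta'$ is again bounded by $1$, continuously differentiable, $2$-Lipschitz, and additive for fixed $x_s$. It remains to bound $R=\Delta'-\Delta^\kappa$.

Fix $x_s$ and write $\Delta'=\sum_mh_m(x_m)$. Put $o_m=\sup h_m-\inf h_m$ and $\ell_m=\sup|h_m'|$. Since the coordinates can be varied independently,
$$\sum_mo_m\le2,\qquad\sum_m\ell_m^2\le4.$$
Now $R=\sum_mr_m(x_m)$, where $r_m=h_m-h_m*\kappa$ satisfies $|r_m|\le\eta\ell_m$. A Gaussian variable $G$ with standard deviation at least $1/2$ is within total variation $|u|$ of $G+u$. Therefore
$$|\mathbb E\,r_m(G)|\le\eta\,o_m.\tag{7}$$

Let $F$ consist of $s$ and a feedback vertex set, so that $|F|\le k+1$. Under $P_F$, reveal $X_s$ first, then the rest of $F$, and then the other nodes in a topological order. Each node is conditionally Gaussian with standard deviation at least $1/2$.

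By (7), the conditional means of the $r_m(X_m)$ sum to at most $2\eta$ in absolute value. Subtracting them from $R$ leaves a martingale $R_0$ whose increments lie in predictable intervals of length $2\eta\ell_m$. The Azuma–Hoeffding inequality, applied conditionally on $X_s$, gives
$$P_F(|R_0|\ge u)\le2e^{-u^2/(8\eta^2)}.$$
Integrating yields $\mathbb E_Fe^{R_0^2/(16\eta^2)}\le3$. Since $R^2\le2R_0^2+8\eta^2$, we get $\mathbb E_Fe^{R^2/(32\eta^2)}\le4$.

The Donsker–Varadhan inequality states that $\mathbb E_Ph\le\mathrm{KL}(P\|P')+\log\mathbb E_{P'}e^h$. Together with Lemma B.1, it gives
$$\mathbb E_\emptyset R^2\le32\eta^2\big(C(k+1)+\log4\big).\qquad∎$$

### B.2 A strong edge is visible at low frequency

Let $\gamma$ be the standard Gaussian law on the coordinates other than $t$. Let $J$ range over $\{s\}$ and the sets $\{s,m\}$ with $m\notin\{s,t\}$. Define
$$g_J(x_J)=\mathbb E_\gamma[f_t\mid x_J]-\mathbb E_\gamma[f_t\mid x_{J\setminus\{s\}}],\qquad G_J(\xi)=\mathbb E_\gamma\big[g_J(X_J)e^{i\xi\cdot X_J}\big].$$
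The Gaussian Poincaré inequality in $x_s$ gives $\mathbb E_\gamma g_J^2\le1$, so $|G_J|\le1$. Under $H_0$, every $G_J$ vanishes.

**Lemma B.3.** *There is $\Lambda\ge1$, depending only on $L,d,k,\beta$, with $\Lambda^2\le C(k+1)/\beta^2+C\log(d/\beta)$, such that under $H_1$*
$$\sum_J\int_{[-\Lambda,\Lambda]^J}|G_J(\xi)|\,d\xi\ge(\beta/d)^C.$$

*Proof.* For $\Omega\ge1$, consider the probability density
$$\kappa(u)=K(u)e^{-u^2},\qquad K(u)=c_\Omega\,\Omega\Big(\frac{\sin\Omega u}{\Omega u}\Big)^4.$$
Rescaling shows that $c_\Omega\le C$ and $\int|u|\kappa\le C/\Omega$. Choose $\Omega=C\sqrt{k+1}/\beta$ so that Lemma B.2 gives $\|\Delta^\kappa\|_{L^2(P_\emptyset)}\ge\beta/2$.

By (6), there is $B\le C\sqrt{\log(d/\beta)}$ with $P_\emptyset(\|X\|_\infty>B)\le\beta^2/8$. Since $|\Delta^\kappa|\le1$, some point of $[-B,B]^d$ has $|\Delta^\kappa|\ge\beta/3$.

Additivity gives
$$\Delta=\sum_{m\notin\{s,t\}}\mathbb E_\gamma[\Delta\mid x_s,x_m]-(d-3)\,\mathbb E_\gamma[\Delta\mid x_s],$$
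and $\mathbb E_\gamma[\Delta\mid x_J]=g_J(x_J+e_s)-g_J(x_J)$. Convolving these identities with $\kappa$, we find $J$ and $x\in[-B-1,B+1]^J$ with
$$|(g_J*\kappa^{\otimes J})(x)|\ge\beta/(12d).\tag{8}$$

We now express (8) through $G_J$. We have $K(u)=\int e^{i\zeta u}\mu(d\zeta)$ for a positive measure $\mu$ on $[-4\Omega,4\Omega]$ of mass $c_\Omega\Omega$. For scalars $z,y$,
$$\frac{\kappa(y-z)}{\varphi(y)}=\sqrt{2\pi}\,e^{z^2}K(y-z)\,e^{-(y-2z)^2/2}=\int e^{i\xi y}w_z(\xi)\,d\xi,$$
where $|w_z|\le\sqrt{2\pi}\,e^{z^2}(\mu*\varphi)$. Hence there is $\Xi\in[1,(d/\beta)^C]$ such that, for $|z|\le B+1$ and $r>0$,
$$\sup|w_z|\le\Xi,\qquad\int|w_z|\le\Xi,\qquad\int_{|\xi|>4\Omega+r}|w_z|\le\Xi e^{-r^2/2}.$$
By Fubini's theorem,
$$(g_J*\kappa^{\otimes J})(x)=\int G_J(\xi)\prod_{j\in J}w_{x_j}(\xi_j)\,d\xi.$$
Choose $r$ with $2\Xi^2e^{-r^2/2}=\beta/(24d)$, and set $\Lambda=4\Omega+r$. The part of the integral outside $[-\Lambda,\Lambda]^J$ is at most $\beta/(24d)$ in absolute value. By (8), $\int_{[-\Lambda,\Lambda]^J}|G_J|\ge\beta/(24d\,\Xi^2)$. ∎

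### B.3 The test

We may assume $\tau\ge\beta/\sqrt{k+1}$, since raising $\tau$ to this value changes the claimed bound by a constant factor.

Suppose first that we have $n$ samples of $\tilde Y=X+\mathcal N(0,2\tau^2\mathrm{Id})$ from the experiment $[d]\setminus\{t\}$. The latent coordinates other than $t$ then have law $\gamma$. Define
$$T_J(\xi)=\mathbb E\Big[\tilde Y_t\,\big(e^{i\xi_s\tilde Y_s}-e^{-(1+2\tau^2)\xi_s^2/2}\big)\prod_{m\in J\setminus\{s\}}e^{i\xi_m\tilde Y_m}\Big].$$
Independence of the noises gives $T_J(\xi)=e^{-\tau^2|\xi|^2}G_J(\xi)$. The quantity $S=\sum_J\int_{[-\Lambda,\Lambda]^J}|T_J|$ is zero under $H_0$. Under $H_1$, Lemma B.3 gives
$$S\ge S_0:=(\beta/d)^Ce^{-2\tau^2\Lambda^2}.$$

Couple $X\sim P_\emptyset$ with a standard Gaussian vector $X'$. Then $|f_t(X')|\le|X_t-Z_t|+|X-X'|$, so (6) gives $\mathbb E\tilde Y_t^2\le Cd$. Let $\hat S$ be obtained by replacing each $T_J$ with its sample average. Then
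$$\mathbb E|\hat S-S|\le Cd\Lambda^2\sqrt{d/n}.$$
Reject $H_0$ when $\hat S\ge S_0/2$. By Markov's inequality, the error is at most $1/6$ for $n=\lceil Cd^3\Lambda^4/S_0^2\rceil$. Since $\tau\le1$, this is within the claimed bound.

It remains to simulate $\tilde Y$ without knowing $D$. Put $\Sigma=A^+D(A^+)^\top$. Under the experiment $[d]$, we have $A^+Y\sim\mathcal N(0,\mathrm{Id}+\Sigma)$. Let $\hat\Sigma$ be the empirical second-moment matrix of $n_0$ such samples, minus $\mathrm{Id}$. Then $\mathbb E\|\hat\Sigma-\Sigma\|_{\mathrm F}^2\le8d^2/n_0$. For $n_0=\lceil Cd^2n/\tau^4\rceil$, with probability at least $11/12$,
$$\|\hat\Sigma-\Sigma\|_{\mathrm F}\le\tau^2/(10\sqrt n).$$
On this event $2\tau^2\mathrm{Id}-\hat\Sigma$ is positive definite. Add independent Gaussian noise with this covariance to each of the $n$ test samples $A^+Y$.

The total noise then has covariance $2\tau^2\mathrm{Id}+\Sigma-\hat\Sigma$. Its KL divergence from $\mathcal N(0,2\tau^2\mathrm{Id})$ is at most $\|\hat\Sigma-\Sigma\|_{\mathrm F}^2/(8\tau^4)\le1/(800n)$. By Pinsker's inequality, the $n$ simulated samples are within total variation $1/40$ of the ideal ones. The total error is at most $1/6+1/12+1/40<1/3$, and $n+n_0$ satisfies the claimed bound. ∎

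## Appendix C: Proof of Theorem 6

**A robust matrix.** We need $H\in\mathbb R^{k\times100k}$ with $\|H\|\le1$ whose least singular value remains at least $1/4$ after any $k$ columns are deleted. Such matrices are erasure-robust frames (Fickus and Mixon, 2012), and we include the existence argument.

For a standard Gaussian $k\times N$ matrix with $N\ge k$, each of the events
$$\sigma_{\min}\le\sqrt N-\sqrt k-r,\qquad\sigma_{\max}\ge\sqrt N+\sqrt k+r$$
has probability at most $e^{-r^2/2}$ (Davidson and Szarek, 2001, Theorem II.13). Take $r=3.5\sqrt k$. Apply the first bound to the at most $(100e)^k$ submatrices with $99k$ columns, and the second to the whole matrix. The failure probability is at most $((100e)^k+1)e^{-6.125k}<1$. Dividing a successful matrix by $20\sqrt k$ gives $H$.

**The two models.** The nodes are $s$, $t$, the pairs $u_m,v_m$ for $m\le k$, and a set $\mathcal R$ of $100k$ further nodes. The mechanisms of $s$ and of the nodes in $\mathcal R$ are zero, and every $\rho_j$ equals $1$. Set
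$$\omega=k^{1/(2q)},\qquad b=\frac L4,\qquad a=\frac L{12\sqrt k},\qquad g=ab\omega,$$
$$U=\omega Hx_{\mathcal R},\qquad W=\frac1{gk}\sum_{m=1}^ke^{i(\omega x_{v_m}+U_m)}.$$
Fix a smooth compactly supported $\Psi:\mathbb C\to\mathbb R$ that equals $\arg z$ on $\{1/8\le|z|\le1,\ |\arg z|\le2\}$. Model $\theta\in\{0,1\}$ has $f_{v_m}=bx_{u_m}$ and
$$f_{u_m}=-a\sin\big(\omega x_{v_m}+U_m-(1-\theta)\tanh x_s\big),\qquad f_t=\theta\beta_1\tanh x_s+\beta_1\Psi(W).$$

The $v$-block is $L/4$-Lipschitz, and the $u$-block has Lipschitz constant at most $2a\omega+a\sqrt k\le L/4$. The function $W$ has Lipschitz constant at most $2\omega/(g\sqrt k)=96/L^2$. Choose $\beta_1$, depending only on $L$, so that $f_t$ is $L/2$-Lipschitz and $|f_t|\le1$. Both models then lie in $\mathcal M(d,k)$.

For smoothness, note that $a\omega^q=L/12$ and that the entries of $H$ are at most $1$ in absolute value. This bounds the derivatives of $f_{u_m}$ up to order $q$. The columns of $[\mathrm{Id},H]$ have norm at most $1$. By Cauchy–Schwarz, each partial derivative of $W$ of order $2\le j\le q$ is at most $\omega^j/(gk)\le48/L^2$ in absolute value. The chain rule then bounds the derivatives of $f_t$.

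**Step 1: the offsets are almost uniform.** Fix an experiment $I$ with $|I|\le k/2$, and fix its assigned values. Given $Y_{\mathcal R}$, the coordinates $X_j$ with $j\in\mathcal R\setminus I$ are independent Gaussians of variance $\tau^2/(1+\tau^2)\ge\tau^2/2$. Thus $U$ is conditionally Gaussian with covariance at least $(\tau^2\omega^2/32)\,\mathrm{Id}$.

Split off an independent isotropic Gaussian with that covariance, and apply (2) to each of its coordinates. Given $Y_{\mathcal R}$, the vector $U$ modulo $2\pi$ is within total variation $4ke^{-\tau^2\omega^2/64}$ of uniform. The other measurements depend on $X_{\mathcal R}$ only through $U$ modulo $2\pi$. At this cost in each model, we may therefore replace $U$ by a uniform vector independent of all exogenous and measurement noises.

**Step 2: a coupling.** Let $U^0$ be the uniform vector in model $0$, and put $U^1_m=U^0_m-\tanh X_s$ modulo $2\pi$. The vector $U^1$ is again uniform and independent of all the noises. Use it in model $1$, with the same noises.

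All coordinates other than $t$ now agree, and the two values of $W$ satisfy $W^0=e^{i\tanh X_s}W^1$. The coordinate $t$ also agrees whenever
$$\Psi(e^{i\tanh X_s}W^1)=\tanh X_s+\Psi(W^1).\tag{9}$$

**Step 3: concentration.** The phases $\psi_m=\omega X_{v_m}+U^1_m$ are independent. If loop $m$ meets $I$, then $X_{v_m}$ is independent of $U^1_m$, so $\mathbb Ee^{i\psi_m}=0$. Otherwise $(X_{u_m},X_{v_m},\psi_m\bmod2\pi)$ has density
$$\frac1{2\pi}\varphi(u+a\sin\zeta)\,\varphi(v-bu)\,(1+g\cos\zeta).$$
Integrating over $v$ and then $u$ gives $\mathbb Ee^{i\psi_m}=g/2$.

At least half of the loops avoid $I$, so $\mathbb EW^1\in[1/4,1/2]$. Hoeffding's inequality for the real and imaginary parts gives
$$\mathbb P\big(|W^1-\mathbb EW^1|>1/8\big)\le4e^{-kg^2/256}=4e^{-c\omega^2}.$$
Outside this event, $1/8\le|W^1|\le5/8$ and $|\arg W^1|\le\pi/6$, so (9) holds.

For every permitted experiment, the two laws of $Y$ are therefore within total variation
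$$8ke^{-\tau^2\omega^2/64}+4e^{-c\omega^2}\le12k\,e^{-c\tau^2k^{1/q}}.$$
The two-point bound completes the proof. ∎
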